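\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tot}{\nu_{\#}}

\newtheorem{de}{Definition}
\newtheorem{po}{Proposition}
\newtheorem{lemma}[po]{Lemma}
\newtheorem{theorem}[po]{Theorem}
\newtheorem{corollary}[po]{Corollary}

\title{A Sorting Proof for Iterative Scaling from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riezler's Iterative Maximization algorithm fits log-linear models, such as
probabilistic constraint logic programs, to incomplete data. His main theorem
says that a step of the algorithm strictly increases the likelihood unless it
starts at a fixed point, and that the fixed points are exactly the critical
points of the likelihood.

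We give a short direct proof of this theorem. Sorting the parameter increments
by absolute value bounds the new normalizing constant by a telescoping sum, and
$\log t\le t-1$ does the rest. The usual separation of the parameters by
Jensen's inequality is not needed, nor is any comparison of the likelihood with
an auxiliary function. The proof yields an explicit lower bound on the gain of
a step, from which Riezler's result on limit points also follows.
\end{abstract}

\section{Introduction}

\citet{Riezler:97} proposed to rank the proof trees of a constraint logic
program by a log-linear model, and to train this model on queries whose proof
trees are not observed. His training procedure, Iterative Maximization (IM),
combines the EM algorithm of \citet{Dempster:77} with the improved iterative
scaling of \citet{DellaPietra:97}. It solves one equation for each parameter
and then changes all parameters at once. This raises two questions.

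\begin{enumerate}
\item Why do increments that were computed separately raise the likelihood
when they are applied together?
\item At which parameter values does the procedure stop making progress?
\end{enumerate}

Theorem~6 of \citet{Riezler:97} answers both. Its proof rests on three lemmas
about an auxiliary function $A$. They say that $A$ is a lower bound on the gain
in log-likelihood, that $A$ vanishes at the origin, and that it has the same
derivatives there as the gain. The decisive step is an application of Jensen's
inequality which splits an exponential in all parameters into exponentials in
one parameter each.

The later treatments known to us follow the same plan. This holds for
\citet{Riezler:99} and \citet{Wang:12} in the case of incomplete data, and for
\citet{Berger:97}, \citet{Salakhutdinov:03} and \citet{She:19} in the case of
complete data. The most compact version we know is obtained from the
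majorizations in Sect.~3 of \citet{Lange:14}, where the splitting is done by
the weighted inequality of arithmetic and geometric means.

Our purpose is to show that this plan can be dispensed with. We apply the
increments one after another, \emph{smallest in absolute value first}. When an
increment has its turn, none of its predecessors is larger, so their joint
effect is bounded in terms of that increment alone. The bound is exactly the
exponential which occurs in the update equation of that increment.

We retain two standard devices: the EM decomposition of the likelihood
\citep{Dempster:77}, and the use of $\log t\le t-1$ on the normalizing constant
\citep{DellaPietra:97}. The idea of bounding the gain of a scaling step by an
explicit divergence is also old. For complete data and updates in closed form
it appears in \citet{Darroch:72} and \citet{Collins:02}. The sorting argument
is, to our knowledge, new in this context.

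Section~\ref{Model} sets up the model. Section~\ref{Estimation} recalls the
algorithm and proves the theorem and its consequences. Section~\ref{Weaker},
which is not needed for the theorem, relaxes two assumptions.
Section~\ref{Conclusion} compares the proof with the earlier ones.

\section{Log-linear Models and Incomplete Data}\label{Model}

We work in the setting of \citet[Sect.~5.1]{Riezler:97}. The data are:

\begin{itemize}
\item a sample $\Y$ of $N$ observations, where sums over $\Y$ count
repetitions;
\item for each observation $y$ a nonempty, finite or countably infinite set
$X(y)$ of analyses, these sets forming a partition of a set $\X$;
\item property functions $\nu_1,\dots,\nu_n:\X\to\{0,1,2,\dots\}$, none of them
identically zero, with sum $\tot=\nu_1+\dots+\nu_n$;
\item a strictly positive initial distribution $p_0$ on $\X$.
\end{itemize}

In constraint logic programming, $y$ is a query, $X(y)$ consists of its proof
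trees, and $\nu_i(x)$ counts how often the $i$-th property occurs in the tree
$x$. We write $p[f]=\sum_x p(x)f(x)$.

\begin{de}[model and likelihood]
For $\lambda\in\Rn$, $y\in\Y$ and $x\in X(y)$ let
\[
p_\lambda(x)=\frac{e^{\lambda\cdot\nu(x)}p_0(x)}{Z_\lambda},\qquad
p_\lambda(y)=\sum_{x\in X(y)}p_\lambda(x),\qquad
k_\lambda(x|y)=\frac{p_\lambda(x)}{p_\lambda(y)},
\]
where $Z_\lambda=p_0[e^{\lambda\cdot\nu}]$. The log-likelihood and the expected
property counts are
\[
L(\lambda)=\sum_{y\in\Y}\log p_\lambda(y),\qquad
a_i=a_i(\lambda)=\frac1N\sum_{y\in\Y}\sum_{x\in X(y)}k_\lambda(x|y)\,\nu_i(x).
\]
\end{de}

Riezler's lemmas use the model $p_{\lambda+\gamma}$ for every $\gamma\in\Rn$,
so his setting presupposes that $Z_\lambda$ is finite everywhere. We assume
this until Sect.~\ref{Weaker}. On bounded sets of parameters, the series below
are then dominated by a multiple of the series $Z_{(b,\dots,b)}$ for large $b$.
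Hence they are continuous and can be differentiated term by term. Note also
that $0<a_i<\infty$.

\section{Parameter Estimation by Iterative Maximization}\label{Estimation}

\subsection{The Update Equations}

For fixed $\lambda$, Riezler defines the increment as the maximizer of
\[
A(\gamma)=N+N\sum_{i=1}^n
\bigl(a_i\gamma_i-p_\lambda[\bar\nu_i\,e^{\gamma_i\tot}]\bigr),
\qquad \bar\nu_i=\nu_i/\tot .
\]
Where $\tot=0$ we put $\bar\nu_i=1/n$; such analyses only contribute a
constant. The following proposition checks that this definition makes sense
and turns it into the equations which the algorithm solves. It is the only
use of $A$ in this section.

\begin{po}\label{Equations}
The function $A$ has exactly one maximizer, namely the unique solution $\gamma$
of
\begin{equation}\label{update}
p_\lambda[\nu_i\,e^{\gamma_i\tot}]=a_i,\qquad i=1,\dots,n.
\end{equation}
\end{po}

\begin{proof}
The $i$-th summand depends on $\gamma_i$ alone. Its derivative
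$a_i-p_\lambda[\nu_ie^{\gamma_i\tot}]$ decreases continuously and strictly from
$a_i>0$ to $-\infty$ as $\gamma_i$ runs through $\mathbb{R}$.
\end{proof}

\begin{de}[iterative maximization]
Put $\M(\lambda)=\lambda+\gamma$, where $\gamma$ solves \eqref{update}. The IM
algorithm iterates the map $\M$.
\end{de}

\subsection{Monotonicity and Limit Points}

Lemma~\ref{Sorting} contains the idea of the proof. It bounds the joint effect
of all increments by the expressions which occur in \eqref{update}, and it uses
only that the exponential function is increasing.

\begin{lemma}\label{Sorting}
For all $\gamma\in\Rn$ and $x\in\X$,
\[
e^{\gamma\cdot\nu(x)}-1\;\le\;
\sum_{i=1}^n(1-e^{-\gamma_i})\,\nu_i(x)\,e^{\gamma_i\tot(x)} .
\]
\end{lemma}

\begin{proof}
Write down each $\gamma_i$ exactly $\nu_i(x)$ times, and sort the resulting
$m=\tot(x)$ numbers so that $|c_1|\le\dots\le|c_m|$. The partial sums
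$s_j=c_1+\dots+c_j$ satisfy $|s_j|\le m|c_j|$. Thus $s_j\le mc_j$ if $c_j>0$,
and $s_j\ge mc_j$ if $c_j<0$. Since $1-e^{-c_j}$ has the sign of $c_j$,
\[
e^{s_j}-e^{s_{j-1}}=(1-e^{-c_j})\,e^{s_j}\le(1-e^{-c_j})\,e^{mc_j}.
\]
Now sum over $j$, using $s_0=0$ and $s_m=\gamma\cdot\nu(x)$.
\end{proof}

We can now prove Theorem~6 of \citet{Riezler:97}.

\begin{theorem}\label{Main}
Every $\lambda\in\Rn$ satisfies $L(\M(\lambda))\ge L(\lambda)$, and the
following are equivalent: (i) equality holds; (ii) $\lambda$ is a fixed point
of $\M$; (iii) $\lambda$ is a critical point of $L$.
\end{theorem}

\begin{proof}
Let $\mu=\M(\lambda)=\lambda+\gamma$ and $Z=p_\lambda[e^{\gamma\cdot\nu}]$, so
that $p_\mu(x)=e^{\gamma\cdot\nu(x)}p_\lambda(x)/Z$. Taking expectations in
Lemma~\ref{Sorting} and inserting \eqref{update} gives
\begin{equation}\label{normalizer}
Z-1\le\sum_i a_i\,(1-e^{-\gamma_i}).
\end{equation}
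For $x\in X(y)$, the inequality $\log t\le t-1$ gives
\begin{align*}
\log\frac{p_\mu(y)}{p_\lambda(y)}
&=\gamma\cdot\nu(x)-\log Z-\log\frac{k_\mu(x|y)}{k_\lambda(x|y)}\\
&\ge\gamma\cdot\nu(x)+(1-Z)+\Bigl(1-\frac{k_\mu(x|y)}{k_\lambda(x|y)}\Bigr).
\end{align*}
Multiply by $k_\lambda(x|y)/N$ and sum over $x$ and $y$. The last bracket drops
out, because both conditional distributions sum to $1$. With
\eqref{normalizer} we obtain
\begin{equation}\label{gain}
\frac{L(\mu)-L(\lambda)}{N}\;\ge\;\sum_i a_i\gamma_i+1-Z
\;\ge\;\sum_i a_i\,(\gamma_i-1+e^{-\gamma_i}).
\end{equation}
The $i$-th term on the right is positive unless $\gamma_i=0$, when it vanishes.
So $L(\mu)>L(\lambda)$ unless $\mu=\lambda$. This proves the inequality and the
equivalence of (i) and (ii).

Finally, differentiating
$\log p_\lambda(y)=\log\sum_{x\in X(y)}e^{\lambda\cdot\nu(x)}p_0(x)-\log
Z_\lambda$ and summing over $y$ gives
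\begin{equation}\label{gradient}
\partial L/\partial\lambda_i=N\,(a_i-p_\lambda[\nu_i]).
\end{equation}
Hence (iii) says that $\gamma=0$ solves \eqref{update}, which is (ii).
\end{proof}

A maximizer of $L$ satisfies (i). This gives Corollary~7 of
\citet{Riezler:97}.

\begin{corollary}
Every maximum likelihood estimate is a fixed point of $\M$.
\end{corollary}

His Proposition~8, on the limiting behaviour of the algorithm, can be read off
from the explicit bound \eqref{gain}.

\begin{po}\label{Limit}
Every limit point $\bar\lambda$ of a sequence
$\lambda^{(r+1)}=\M(\lambda^{(r)})$ is a critical point of $L$ and a fixed
point of $\M$.
\end{po}

\begin{proof}
The values $L(\lambda^{(r)})$ are nondecreasing and at most $0$, so the gains
tend to $0$. Along a subsequence converging to $\bar\lambda$ we have
$a_i(\lambda^{(r)})\to a_i(\bar\lambda)>0$. The function $t-1+e^{-t}$ is
strictly monotone on either side of its zero $t=0$, so \eqref{gain} forces the
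increments to tend to $0$ along this subsequence. In the limit \eqref{update}
becomes $p_{\bar\lambda}[\nu_i]=a_i(\bar\lambda)$ for all $i$. Now apply
\eqref{gradient} and Theorem~\ref{Main}.
\end{proof}

\section{Weaker Assumptions}\label{Weaker}

The brevity of the proof does not depend on the property functions being
counts, or on the normalizing constant being finite everywhere. We drop each
of these assumptions in turn.

\subsection{Real-valued Properties}

Let the $\nu_i$ take values in $[0,\infty)$. Number the properties so that
$|\gamma_1|\le\dots\le|\gamma_n|$, and put
$s_i=\gamma_1\nu_1+\dots+\gamma_i\nu_i$. Then $|s_i|\le|\gamma_i|\tot$, and
therefore
\[
e^{s_i}-e^{s_{i-1}}=(1-e^{-\gamma_i\nu_i})\,e^{s_i}
\le\gamma_i\nu_i\,e^{s_i}\le\gamma_i\nu_i\,e^{\gamma_i\tot}.
\]
The first inequality is strict wherever $\gamma_i\nu_i\ne0$. Summing over $i$
and taking expectations gives $Z-1<\sum_ia_i\gamma_i$ for $\gamma\ne0$. The
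middle term of \eqref{gain} is then positive, and Theorem~\ref{Main} follows as
before.

\subsection{Divergent Normalizing Constants}

Let $\Lambda=\{\lambda\mid Z_\lambda<\infty\}$ be arbitrary, and let $\lambda$
be an interior point of $\Lambda$, so that $L$ has a gradient at $\lambda$. The
function $g_i(t)=p_\lambda[\nu_ie^{t\tot}]$ may now take the value $\infty$. It
still has limits $0$ and $\infty$ and increases strictly where it is finite. It
is left-continuous by monotone convergence, and it is finite and continuous on
$(-\infty,\varepsilon)$ for some $\varepsilon>0$.

Up to a constant, the $i$-th summand of $A$ is
$\int_0^{\gamma_i}(a_i-g_i(t))\,dt$. Its unique maximizer is therefore
$\gamma_i=\max\{t\mid g_i(t)\le a_i\}$. Thus $g_i(\gamma_i)\le a_i$, with
equality if $\gamma_i\le0$. This suffices for \eqref{normalizer}, which now
also shows that $\M(\lambda)\in\Lambda$, and \eqref{gain} follows unchanged.
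Moreover $a_i-g_i(0)$ has the sign of $\gamma_i$, so (ii) and (iii) remain
equivalent by \eqref{gradient}. Theorem~\ref{Main} thus holds at every interior
point of $\Lambda$.

\section{Conclusion}\label{Conclusion}

We derived Riezler's theorem from the update equations by one telescoping sum,
the inequality $\log t\le t-1$, and the formula for the gradient of $L$.

The earlier proofs also need the gradient, the EM decomposition and the bound
on $\log Z$. Beyond these, they establish the convexity inequality
\[
e^{\gamma\cdot\nu}\le\sum_i\bar\nu_i\,e^{\gamma_i\tot},
\]
build a lower bound from it, check that this bound agrees with the gain to
first order, and transfer the properties of its maximizer to $L$. Here
Lemma~\ref{Sorting} takes the place of all four steps.

The lemma is weaker than the convexity inequality, from which it would follow
by $(\theta^m-1)/m\le\theta^{m-1}(\theta-1)$ for $\theta>0$. We therefore claim
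no better estimate of the gain. The advantage of the weaker inequality is that
it can be proved by comparing signs, and that the update equations evaluate the
expectation of its right-hand side. The result is the single estimate
\eqref{gain}, which settles monotonicity, the case of equality and the limit
points together.

\end{document}
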